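\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}

\title[Variational problems with congestion and attraction]{Global minimization of multi-to-one dimensional variational problems with congestion and attraction}
\author{Claude}
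\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider variational problems in which a population with arbitrary preferences is matched by optimal transport to $N$ strategies on a line, subject to both a convex congestion cost and an attractive interaction, such as $|y-y'|^p$ with $p\ge1$. This is the standard potential for Cournot--Nash equilibria. It is not convex, and it can have exponentially many isolated local minimizers. We prove that it nevertheless satisfies an exact duality theorem, and that for $n$ agents a global minimizer can be computed in time polynomial in $n$, $N$ and the bit size of the data. For a continuum of agents which can be sampled, with bounded costs, H\"older congestion and Lipschitz interaction, an $\varepsilon$-minimizer is found with high probability in a number of steps polynomial in $N$ and $1/\varepsilon$. No nestedness, twist condition or bound on the dimension of the types is needed. With strategies in the plane, the problem is NP-hard.

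We then turn to hedonic pricing. We show that the transport cost is submodular for the stochastic order, for every population, if and only if preferences are double-crossing. For the quadratic cost and goods on a fixed embedded polynomial curve with rational coefficients, we obtain a dichotomy: the $n$-agent hedonic problem with attraction is solvable in polynomial time if the curve crosses no hyperplane three times, and is NP-hard otherwise.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each member of a large population picks a strategy, and is affected by the others only through the distribution $\nu$ of their choices. Equilibria and social optima can then often be found by solving
\begin{equation}\label{eq:var}
\min_{\nu\in\PP(Y)}\left\{\W_c(\mu,\nu)+\mathcal F(\nu)\right\}.
\end{equation}
Here $\mu$ describes the agents' types, $c(x,y)$ is the cost of strategy $y$ to type $x$, and $\W_c$ is the optimal transport cost. In the Cournot--Nash model of Blanchet and Carlier \cite{BC}, the functional $\mathcal F$ has two parts which pull in opposite directions. Congestion makes crowded strategies expensive, while attraction makes it expensive to be far from everybody else. On a finite set $Y=\{y_1,\dots,y_N\}$,
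\begin{equation}\label{eq:F}
\mathcal F(\nu)=\sum_{i}f_i(\nu_i)+\frac12\sum_{i,j}\phi(y_i,y_j)\nu_i\nu_j,
\end{equation}
where the $f_i$ are convex and, typically, $\phi(y,y')=|y-y'|^p$.

The attraction term destroys convexity in $\nu$. When types and strategies lie in the same space and the cost has a special form, convexity can be recovered along displacement interpolations \cite{BC}. For high dimensional types and one dimensional strategies, the theory rests instead on \emph{nestedness}, a joint condition on $c$, $\mu$ and $\nu$ due to Chiappori, McCann and Pass \cite{CMP}. Nenna and Pass \cite{NP} treat congestion and interaction separately, under hypotheses which force the solution to be nested. Abdul Halim, Omarov and Pass \cite{AHOP}, using the discrete nestedness of \cite{AHP}, carry this program to finite strategy sets. They obtain fast solvers for the nested instances of two convex problems, namely congestion without interaction, and hedonic pricing. When both terms of \eqref{eq:F} are present, the usual numerical approach is to linearize the interaction and iterate \cite{BCN,NPnote}. The fixed points of such a scheme satisfy the first order conditions, but need not be global minimizers.

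The work \cite{AHOP} raises the question of how much of the benefit of a one dimensional strategy set depends on nestedness. We show that, as far as polynomial-time solvability is concerned, the order of $Y$ suffices, even for the non-convex functional \eqref{eq:F}. Let $Y\subset\R$, let the $f_i$ be convex, and let the interaction be attractive in the sense of Definition \ref{def:attr}. This includes every kernel which is an even convex function of $y-y'$. For $n$ agents with \emph{arbitrary} costs, we compute a global minimizer exactly in polynomial time (Theorem \ref{thm:exact}). For a continuum of agents, under mild continuity assumptions, we compute an $\varepsilon$-minimizer from samples. The number of steps is polynomial in $N$ and $1/\varepsilon$, and independent of the dimension of the types (Theorem \ref{thm:approx}). To our knowledge, no polynomial-time method was available for either problem. The hypothesis $Y\subset\R$ is essential, since the problem is NP-hard for $Y\subset\R^2$ (Proposition \ref{prop:plane}).

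Nestedness makes the transport cost a separable function of the cumulative masses of $\nu$. We replace this by a weaker property which always holds: any two distributions can be pulled apart into a stochastically ordered pair with the same sum, at no extra cost in transport or congestion (Theorem \ref{thm:uncross}). This does not make the functional submodular. It does imply that the interaction can be replaced by a separable concave one without changing the optimal value (Theorem \ref{thm:dual}), and that the resulting problem is submodular in the dual variables. The algorithm combines these two facts. Its basic subroutine is a convex congestion problem of the kind studied in \cite{AHOP}.

Hedonic pricing involves two transport terms, and here preferences do matter. We prove that $\W_c(\mu,\cdot)$ is submodular for the stochastic order, for every $\mu$, exactly when $c$ is \emph{double-crossing} (Theorem \ref{thm:dc}). Unlike nestedness, this is a condition on the cost alone. It holds in all the numerical examples of \cite{AHOP}, including those which are not nested. For the quadratic cost on an embedded polynomial curve, it is also the dividing line between polynomial-time solvability and NP-hardness of the $n$-agent hedonic problem with attraction (Theorem \ref{thm:dich}).

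Several of our tools are classical. Path decompositions are the standard way to prove substitutability in assignment and flow problems \cite{Shapley,GP,Murota}. The related comparison principles for optimal transport in \cite{LS} concern the pointwise order, rather than the stochastic order. Lemma \ref{lem:greedy} is Edmonds' greedy construction \cite{Edmonds} (see \cite{Bach} for products of chains), with the added observation that its output is concave. Theorem \ref{thm:dual} resembles Frank's separation theorem \cite{Frank}, which requires both terms to be submodular. Without congestion, the $n$-agent problem with a pairwise kernel is submodular in the individual choices, and its tractability is known; see for instance \cite{Ishikawa}. Congestion destroys that structure. Our results concern structure and complexity. The general algorithm uses the ellipsoid method, and we make no claim about its speed in practice.

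Section \ref{sec:uncross} recalls what we need from optimal transport and proves the uncrossing theorem. Section \ref{sec:energy} treats the problem with congestion and attraction, and Section \ref{sec:hedonic} treats hedonic pricing. The appendices contain pseudocode and the passage from finitely many agents to a continuum.

\section{Uncrossing of optimal transport}\label{sec:uncross}

\subsection{Optimal transport}

Let $X\subset\R^d$ be a Borel set, let $Y=\{y_1<\dots<y_N\}\subset\R$ with $N\ge2$, and let $c$ be bounded and continuous on $X\times Y$. A transport plan from $\mu\in\PP(X)$ to $\nu=\sum_i\nu_i\delta_{y_i}$ is a family of measurable functions $\pi_i:X\to[0,1]$ with $\sum_i\pi_i=1$ and $\int\pi_i\,d\mu=\nu_i$. By Kantorovich duality (see \cite{San}),
\begin{equation}\label{eq:OT}
\W_c(\mu,\nu):=\min_\pi\sum_i\int c(x,y_i)\pi_i(x)\,d\mu
=\max_{v\in\R^N}\Big\{\int\min_i\big(c(x,y_i)-v_i\big)\,d\mu+\sum_iv_i\nu_i\Big\}.
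\end{equation}
Taking $v$ to be $c$-concave with $v_1=0$, we may restrict the maximum to $|v_i|\le2\|c\|_\infty$. In particular, $\W_c(\mu,\cdot)$ is $2\|c\|_\infty$-Lipschitz. Lipschitz constants on $\PP(Y)$ always refer to the distance $\sum_i|\nu_i-\nu'_i|$.

We work in two settings. In the \emph{divisible setting}, $\mu$ is arbitrary and $\nu$ ranges over $\PP(Y)$. This includes the semi-discrete case. In the \emph{$n$-agent setting}, $\mu=\frac1n\sum_{k=1}^n\delta_{x_k}$ and $\nu$ ranges over
\[
\PP_n(Y):=\{\nu\in\PP(Y):\ n\nu_i\in\mathbb Z\text{ for all }i\}.
\]
We then regard the agents as distinct even when their types coincide. Since the transportation polytope is integral, the minimum in \eqref{eq:OT} is attained by an \emph{assignment}, which gives each agent a single strategy.

\subsection{A substitute for discrete nestedness}

We describe $\nu$ by its tail masses
\[
z_i(\nu):=\nu_{i+1}+\dots+\nu_N,\qquad 1\le i\le N-1.
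\]
The stochastic order is defined by $\nu\preceq\nu'$ if $z_i(\nu)\le z_i(\nu')$ for all $i$. It makes $\PP(Y)$ and $\PP_n(Y)$ into lattices, in which $\nu\wedge\nu'$ and $\nu\vee\nu'$ are obtained by taking minima and maxima of tail masses. A function $h$ on a lattice is \emph{submodular} if $h(a\wedge b)+h(a\vee b)\le h(a)+h(b)$ for all $a,b$. The mean
\[
m(\nu):=\int y\,d\nu=y_1+\sum_i(y_{i+1}-y_i)z_i(\nu)
\]
is strictly increasing for $\preceq$.

If $(c,\mu,\nu)$ is discretely nested, the agents who choose a strategy above $y_i$ form a sublevel set of $c(\cdot,y_{i+1})-c(\cdot,y_i)$ of mass $z_i(\nu)$ \cite[Theorem 2.3]{AHOP}. Let $q_i(s)$ be the integral of this difference over its sublevel set of mass $s$. A telescoping sum gives
\[
\W_c(\mu,\nu)=\int c(x,y_1)\,d\mu+\sum_iq_i(z_i(\nu)).
\]
Thus, as long as all the problems involved are nested, replacing $(\nu,\nu')$ by $(\nu\wedge\nu',\nu\vee\nu')$ does not change the total transport cost. In general the two measures must be moved further apart.

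\begin{defn}
A pair $(\nu^-,\nu^+)$ in $\PP(Y)$ is a \emph{spread} of $(\nu,\nu')$ if
\[
\nu^-+\nu^+=\nu+\nu',\qquad \nu^-\preceq\nu,\qquad\nu^-\preceq\nu'.
\]
These conditions imply that $\nu\preceq\nu^+$ and $\nu'\preceq\nu^+$.
\end{defn}

\begin{thm}\label{thm:uncross}
For any $c$ and $\mu$, every pair $\nu,\nu'\in\PP(Y)$ has a spread $(\nu^-,\nu^+)$ such that $\nu_i^-$ and $\nu_i^+$ lie between $\nu_i$ and $\nu_i'$ for each $i$, and
\[
\W_c(\mu,\nu^-)+\W_c(\mu,\nu^+)\le\W_c(\mu,\nu)+\W_c(\mu,\nu').
\]
In the $n$-agent setting, if $\nu,\nu'\in\PP_n(Y)$, we may take $\nu^\pm\in\PP_n(Y)$.
\end{thm}

\begin{proof}
Let $\pi$ and $\pi'$ be optimal plans for $\nu$ and $\nu'$, and put $w_{ij}=\int\pi_i\pi_j'\,d\mu$. We view $w$ as a flow on the complete directed graph on $\{1,\dots,N\}$. Its net outflow at $i$ is $\nu_i-\nu'_i$. By flow decomposition \cite[Theorem 3.5]{AMO}, $w$ is a sum of weighted directed cycles, including loops, and weighted directed paths. Each path starts at a vertex with $\nu_i>\nu_i'$ and ends at a vertex with $\nu_j<\nu_j'$. Hence the paths starting at $i$ have total weight $(\nu_i-\nu_i')_+$, and those ending at $j$ have total weight $(\nu_j'-\nu_j)_+$.

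Call a path \emph{descending} if its last vertex is smaller than its first, and \emph{ascending} otherwise. Let $w^\downarrow\le w$ be the sum of the descending paths. Put $\theta_{ij}=w^\downarrow_{ij}/w_{ij}\in[0,1]$, with $0/0=0$, and define
\[
\pi_i^-=\pi_i-\sum_j\theta_{ij}\pi_i\pi_j'+\sum_j\theta_{ji}\pi_j\pi_i',
\qquad \pi_i^+=\pi_i+\pi_i'-\pi_i^-.
\]
The first sum is at most $\pi_i$ and the second is at most $\pi_i'$, so $\pi_i^\pm\ge0$. Also $\sum_i\pi^\pm_i=1$. Thus $\pi^\pm$ are plans from $\mu$ to some measures $\nu^\pm$. The identity $\pi^-+\pi^+=\pi+\pi'$ gives both $\nu^-+\nu^+=\nu+\nu'$ and the inequality between the costs.

To a path of weight $\omega$ from $i$ to $j$ associate the signed measure $\omega(\delta_{y_j}-\delta_{y_i})$. Integrating the definition of $\pi^-$ shows that $\nu^--\nu$ is the sum of these measures over the descending paths. Therefore $\nu'-\nu^-$ is their sum over the ascending paths. It follows that $\nu^-\preceq\nu$ and $\nu^-\preceq\nu'$. It also follows that $\nu_i^-$ lies between $\nu_i$ and $\nu_i'$, and hence so does $\nu_i^+$.

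In the $n$-agent setting, take $\pi$ and $\pi'$ to be assignments. Then $nw$ is an integer flow, so all the weights can be chosen in $\frac1n\mathbb Z$.
\end{proof}

The spread in Theorem \ref{thm:uncross} depends on $c$ and $\mu$, and cannot always be taken to be $(\nu\wedge\nu',\nu\vee\nu')$.

\begin{exm}
Let $Y=\{1,2,3,4\}$ and $n=2$. One agent pays $0$ for odd strategies and $1$ for even ones, and the other does the opposite. Both $\nu=\frac12(\delta_1+\delta_4)$ and $\nu'=\frac12(\delta_2+\delta_3)$ have transport cost $0$. Their meet $\frac12(\delta_1+\delta_3)$ and join $\frac12(\delta_2+\delta_4)$ each have cost $\frac12$, so $\W_c(\mu,\cdot)$ is not submodular. The theorem produces $\frac12(\delta_1+\delta_2)$ and $\frac12(\delta_3+\delta_4)$.
\end{exm}

We therefore consider interactions which do not increase under \emph{any} spread.

\begin{defn}\label{def:attr}
A real function $\I$ on $\PP(Y)$, or on $\PP_n(Y)$, is \emph{attractive} if
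\[
\I(\nu^-)+\I(\nu^+)\le\I(\nu)+\I(\nu')
\]
whenever all four measures are in its domain and $(\nu^-,\nu^+)$ is a spread of $(\nu,\nu')$.
\end{defn}

In the variables $z_i$, this is directional concavity in the sense of \cite{SS}. Every \emph{separable concave} function, meaning
\[
g(\nu)=\sum_{i=1}^{N-1}g_i(z_i(\nu))\quad\text{with each $g_i$ concave and }g_i(0)=0,
\]
is attractive. So are the usual pairwise interactions.

\begin{exm}\label{ex:monge}
Let $\I(\nu)=\frac12\sum_{i,j}\phi_{ij}\nu_i\nu_j$, where $\phi_{ij}=\phi(y_i,y_j)$ is symmetric. We say that $\phi$ is a \emph{Monge kernel} if
\[
K_{ij}:=\phi_{i,j+1}+\phi_{i+1,j}-\phi_{ij}-\phi_{i+1,j+1}\ge0\qquad\text{for all }i,j<N.
\]
Given a spread, put $a=z(\nu)-z(\nu^-)\ge0$ and $b=z(\nu')-z(\nu^-)\ge0$. Then $\nu-\nu^-=\sum_ia_i(\delta_{y_{i+1}}-\delta_{y_i})$, and similarly for $\nu'-\nu^-$. Expanding the quadratic form gives
\begin{equation}\label{eq:monge}
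\I(\nu^-)+\I(\nu^+)-\I(\nu)-\I(\nu')=-\sum_{i,j}K_{ij}a_ib_j.
\end{equation}
Hence Monge kernels give attractive interactions. Every even convex function of $y-y'$ is a Monge kernel, and all $K_{ij}$ are positive if the function is strictly convex. An arbitrary potential energy $\int V\,d\nu$ can be included by adding $V(y)+V(y')$ to $\phi$, which does not change $K$.
\end{exm}

\section{Internal and interaction energy}\label{sec:energy}

In this section we minimize
\begin{equation}\label{eq:J}
\J(\nu):=\GG(\nu)+\I(\nu),\qquad\text{where}\quad\GG(\nu):=\W_c(\mu,\nu)+\sum_{i=1}^Nf_i(\nu_i),
\end{equation}
under the following assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} Each $f_i:[0,1]\to\R$ is convex and continuous.
\item\label{H2} The interaction $\I$ is attractive and Lipschitz.
\end{enumerate}
Subtracting a constant, we assume that $\I(\delta_{y_1})=0$. In the $n$-agent setting, $f_i$ need only be given on $\{0,\frac1n,\dots,1\}$, and $\I$ on $\PP_n(Y)$. By convexity of the $f_i$, the spread of Theorem \ref{thm:uncross} satisfies
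\begin{equation}\label{eq:G}
\GG(\nu^-)+\GG(\nu^+)\le\GG(\nu)+\GG(\nu').
\end{equation}
By \ref{H2}, the same inequality holds for $\J$.

\subsection{Order and duality for the solutions}

The two propositions and the theorem of this subsection hold in both settings. We begin with a consequence of \eqref{eq:G} in the style of Topkis \cite{Topkis}.

\begin{prop}\label{prop:order}
For $t\in\R$, let $\J_t=\J-tm$. The minimizers of $\J_t$ have a least and a greatest element for $\preceq$. If $t<t'$, every minimizer of $\J_t$ lies below every minimizer of $\J_{t'}$. The minimizer is unique for all but countably many $t$.
\end{prop}

\begin{proof}
Let $t\le t'$, let $\nu$ minimize $\J_t$, and let $\nu'$ minimize $\J_{t'}$. Take the spread of Theorem \ref{thm:uncross}. Since $m(\nu^+)-m(\nu')=m(\nu)-m(\nu^-)\ge0$,
\[
\J_t(\nu^-)+\J_{t'}(\nu^+)\le\J_t(\nu)+\J_{t'}(\nu')-(t'-t)\big(m(\nu)-m(\nu^-)\big).
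\]
If $t<t'$, this forces $\nu=\nu^-\preceq\nu'$. If $t=t'$, it shows that $\nu^\pm$ are minimizers. So a minimizer with the smallest mean, which exists by compactness, lies below all the others. Likewise, one with the largest mean lies above all the others. The open intervals between these two means are disjoint for different $t$, so only countably many are non-empty.
\end{proof}

Our main structural result says that every attractive interaction can be replaced by a separable one.

\begin{thm}\label{thm:dual}
Assume \ref{H1} and \ref{H2}. There is a separable concave function $g\le\I$ such that $\min(\GG+g)=\min\J$. Consequently,
\begin{equation}\label{eq:dual}
\min_\nu\J(\nu)=\max\Big\{\inf_\nu\big(\GG(\nu)+g(\nu)\big):\ g\text{ separable concave},\ g\le\I\Big\}.
\end{equation}
\end{thm}

To construct $g$ in the $n$-agent setting, we use maximal chains. Put $e_i=\frac1n(\delta_{y_{i+1}}-\delta_{y_i})$. Adding $e_i$ to a measure raises $z_i$ by $\frac1n$ and fixes the other tail masses. Suppose that $\rho\preceq\rho'$ are distinct elements of $\PP_n(Y)$, and let $i$ be the least index with $z_i(\rho)<z_i(\rho')$. Then $\rho_i>0$ and $\rho+e_i\preceq\rho'$. Hence every maximal chain in $\PP_n(Y)$ runs from $\delta_{y_1}$ to $\delta_{y_N}$ by steps of the form $e_i$.

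\begin{lem}\label{lem:greedy}
For each maximal chain $\CC$ in $\PP_n(Y)$ there is a separable concave function $g^\CC$ such that $g^\CC\le\I$ on $\PP_n(Y)$, with equality on $\CC$.
\end{lem}

\begin{proof}
Suppose that $\rho\preceq\rho'$, and that $\rho$, $\rho'$, $\rho+e_i$ and $\rho'+e_i$ belong to $\PP_n(Y)$. Then $(\rho,\rho'+e_i)$ is a spread of $(\rho+e_i,\rho')$, so
\begin{equation}\label{eq:DR}
\I(\rho'+e_i)-\I(\rho')\le\I(\rho+e_i)-\I(\rho).
\end{equation}
Write $\CC=(\rho^0,\rho^1,\dots)$. For each $i$ and each $1\le r\le n$, exactly one step $\rho^{l-1}\to\rho^l$ raises $z_i$ from $\frac{r-1}n$ to $\frac rn$. Define $g^\CC_i(0)=0$ and
\[
g_i^\CC\big(\tfrac rn\big)-g_i^\CC\big(\tfrac{r-1}n\big)=\I(\rho^l)-\I(\rho^{l-1}).
\]
Then $g^\CC=\I$ on $\CC$. By \eqref{eq:DR} these increments are non-increasing in $r$, so $g_i^\CC$ is concave.

Given $\nu\in\PP_n(Y)$, the sequence $\nu\wedge\rho^l$ runs from $\delta_{y_1}$ to $\nu$. At the step associated with $(i,r)$, it stays fixed if $r>nz_i(\nu)$. Otherwise it moves by $e_i$, and by \eqref{eq:DR} the increment of $\I$ is at least $g_i^\CC(\frac rn)-g_i^\CC(\frac{r-1}n)$. Summing over the steps gives $\I(\nu)\ge g^\CC(\nu)$.
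\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
We treat the $n$-agent setting here. The divisible setting follows by a limiting argument, given in Appendix \ref{app:conv}.

Consider the finite zero-sum game in which one player chooses $\nu\in\PP_n(Y)$, the other chooses a maximal chain $\CC$, and the first pays $\GG(\nu)+g^\CC(\nu)$. By the minimax theorem, there is a convex combination $g$ of the functions $g^\CC$ such that
\begin{equation}\label{eq:game}
\min_\nu\big(\GG(\nu)+g(\nu)\big)=\min_{P}\max_\CC\ \mathbb E_P\big[\GG+g^\CC\big],
\end{equation}
where $P$ ranges over the probability distributions on $\PP_n(Y)$. This $g$ is separable concave and satisfies $g\le\I$. It remains to show that the right side of \eqref{eq:game} is at least $\min\J$.

Among the distributions $P$ which attain the minimum, choose one which maximizes $\mathbb E_P[m^2]$. We claim that its support is totally ordered. Suppose instead that it contains incomparable measures $\nu$ and $\nu'$, and let $(\nu^-,\nu^+)$ be the spread of Theorem \ref{thm:uncross}. Remove a small probability from each of $\nu,\nu'$, and add the same amount to each of $\nu^-,\nu^+$. By \eqref{eq:G}, $\mathbb E_P[\GG]$ does not increase. Since every $g^\CC$ is attractive, no $\mathbb E_P[g^\CC]$ increases. So the new distribution is again optimal. By incomparability, $\nu^-$ differs from both $\nu$ and $\nu'$. Thus
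\[
m(\nu^-)<\min\{m(\nu),m(\nu')\},\qquad m(\nu^-)+m(\nu^+)=m(\nu)+m(\nu'),
\]
and $\mathbb E_P[m^2]$ strictly increases. This contradiction proves the claim.

Let $\CC$ be a maximal chain containing the support of $P$. By Lemma \ref{lem:greedy},
\[
\mathbb E_P[\GG+g^\CC]=\mathbb E_P[\GG+\I]\ge\min\J.\qedhere
\]
\end{proof}

The inner problem in \eqref{eq:dual} is in general still neither convex nor submodular. To solve it, we pass to the conjugate variables. For $\lambda\in\R^{N-1}$, let
\begin{equation}\label{eq:Psi}
\Psi(\lambda):=\min_\nu\big\{\GG(\nu)-\lambda\cdot z(\nu)\big\}.
\end{equation}
This is the value of a convex congestion problem without interaction, in which strategy $y_i$ receives the subsidy $\lambda_1+\dots+\lambda_{i-1}$.

\begin{prop}\label{prop:Psi}
The function $\Psi$ is submodular on $\R^{N-1}$.
\end{prop}

\begin{proof}
Let $\nu$ and $\nu'$ be optimal for $\lambda$ and $\lambda'$, and take the spread of Theorem \ref{thm:uncross}. Denote the four vectors of tail masses by $z,z',z^-,z^+$. If $\lambda_i\le\lambda_i'$, then
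\[
\lambda_iz_i^-+\lambda_i'z_i^+-\lambda_iz_i-\lambda_i'z_i'=(\lambda_i'-\lambda_i)(z_i^+-z_i')\ge0.
\]
The case $\lambda_i\ge\lambda_i'$ is symmetric. Hence $(\lambda\wedge\lambda')\cdot z^-+(\lambda\vee\lambda')\cdot z^+\ge\lambda\cdot z+\lambda'\cdot z'$. Now use $\nu^-$ as a competitor for $\lambda\wedge\lambda'$ and $\nu^+$ as a competitor for $\lambda\vee\lambda'$, and apply \eqref{eq:G}.
\end{proof}

\subsection{Algorithm}\label{sec:alg}

We first formulate the finite problem. Rational data with a known common denominator can be brought to this form by scaling.

\begin{prob}\label{prob:finite}
In the $n$-agent setting, assume \ref{H1} and \ref{H2}. Assume also that the numbers $c(x_k,y_i)/n$, $f_i(r/n)$ and $\I(\nu)$ are integers of absolute value at most a given $B\ge2$. The first two families are given as tables, and $\I$ is given by an evaluation oracle. Find a minimizer of $\J$ on $\PP_n(Y)$.
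\end{prob}

\begin{thm}\label{thm:exact}
Problem \ref{prob:finite} can be solved by a deterministic algorithm whose running time, including the number of evaluations of $\I$, is polynomial in $n$, $N$ and $\log B$.
\end{thm}

We use two standard results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $S$ be an explicitly given finite partially ordered set, and let $h$ be a rational submodular function on its down-sets. A minimizer of $h$ can be found in time, and with a number of evaluations, polynomial in $|S|$ and the bit size of the values of $h$ \cite[Chapters 45 and 49]{Schrijver}.
\item\label{F2} Let a polyhedron in $\R^D$ be defined by rational inequalities, each of bit size at most $b$. Suppose that an oracle, given a rational point, either confirms that it is feasible or returns a violated inequality. Then a rational linear function can be maximized exactly over the polyhedron, in time and with a number of oracle calls polynomial in $D$, $b$ and the bit size of that function \cite[Theorem 6.4.9]{GLS}.
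\end{enumerate}
Result \ref{F1} applies to any product of finite chains. It also applies to $\PP_n(Y)$, because $\nu\mapsto\{(i,r):r\le nz_i(\nu)\}$ identifies this lattice with the down-sets of $\{1,\dots,N-1\}\times\{1,\dots,n\}$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Step 1: evaluating $\Psi$.} Create $n$ slots $(i,1),\dots,(i,n)$ for each strategy $y_i$. Let the cost of slot $(i,r)$ to agent $k$ be
\[
\tfrac1n\big(c(x_k,y_i)-\lambda_1-\dots-\lambda_{i-1}\big)+f_i\big(\tfrac rn\big)-f_i\big(\tfrac{r-1}n\big).
\]
Assign the agents to distinct slots at least total cost. Since $f_i$ is convex, the slots of each strategy may be filled in order. The optimal cost is therefore $\Psi(\lambda)-\sum_if_i(0)$. So for rational $\lambda$, one linear assignment problem gives $\Psi(\lambda)$ and a minimizer in \eqref{eq:Psi}.

\emph{Step 2: minimizing $\GG+g$.} Let $g$ be separable concave with rational values. Put
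\[
\Lambda_i=\Big\{n\big(g_i(\tfrac{r-1}n)-g_i(\tfrac rn)\big):1\le r\le n\Big\},\qquad
g_i^*(\lambda_i)=\max_{0\le r\le n}\big\{g_i(\tfrac rn)+\lambda_i\tfrac rn\big\}.
\]
By concavity, $g_i(s)=\min_{\lambda_i\in\Lambda_i}\{g_i^*(\lambda_i)-\lambda_is\}$ for $s\in\{0,\frac1n,\dots,1\}$. Exchanging two minima gives
\begin{equation}\label{eq:inner}
\min_\nu\big(\GG(\nu)+g(\nu)\big)=\min_{\lambda\in\Lambda_1\times\dots\times\Lambda_{N-1}}\Big\{\Psi(\lambda)+\sum_ig_i^*(\lambda_i)\Big\}.
\end{equation}
By Proposition \ref{prop:Psi}, the function on the right is submodular on a product of $N-1$ chains, each with at most $n$ elements. By \ref{F1} and Step 1, we can find a minimizer $\lambda$ in polynomial time. If $\nu$ attains $\Psi(\lambda)$, then $\GG(\nu)+g(\nu)\le\Psi(\lambda)+\sum_ig_i^*(\lambda_i)$. Hence $\nu$ minimizes $\GG+g$.

\emph{Step 3: computing the optimal value.} Consider the following linear program in the variables $t$ and $g_i(r/n)$, for $1\le i<N$ and $1\le r\le n$:
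\begin{equation}\label{eq:LP}
\text{maximize } t\quad\text{subject to}\quad
\begin{cases}
g_i(\frac{r-1}n)+g_i(\frac{r+1}n)\le2g_i(\frac rn)&\text{for all $i$ and }0<r<n,\\
g(\nu)\le\I(\nu)&\text{for all }\nu\in\PP_n(Y),\\
t\le\GG(\nu)+g(\nu)&\text{for all }\nu\in\PP_n(Y).
\end{cases}
\end{equation}
By Theorem \ref{thm:dual}, its value is $\min\J$. Each constraint has integer coefficients and polynomial bit size.

Given a rational point $(t,g)$, we test the three families in turn. The first is checked directly. For the second, note that $(\nu\wedge\nu',\nu\vee\nu')$ is a spread of $(\nu,\nu')$ and that $g(\nu\wedge\nu')+g(\nu\vee\nu')=g(\nu)+g(\nu')$. Thus $\I-g$ is submodular, and we can minimize it by \ref{F1}. When we reach the third family we know that $g$ is concave, so Step 2 applies. In each case we find a violated constraint if there is one. By \ref{F2}, $\min\J$ can be computed in polynomial time.

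\emph{Step 4: finding a minimizer.} Put $M=(n+1)^{N-1}$ and
\[
\ell(\nu)=\sum_{i=1}^{N-1}(n+1)^{i-1}\,nz_i(\nu)\in\{0,\dots,M-1\}.
\]
Since $\ell$ is linear, $M\J+\ell$ is another instance of Problem \ref{prob:finite}, of polynomial bit size. Compute its minimum by Step 3. As $\J$ takes integer values, any minimizer $\nu$ of $M\J+\ell$ also minimizes $\J$. The remainder of the minimum modulo $M$ is $\ell(\nu)$, whose digits in base $n+1$ are the numbers $nz_i(\nu)$.
\end{proof}

Pseudocode is given in Appendix \ref{app:code}. For a divisible population, we apply Theorem \ref{thm:exact} to a random sample of agents. In the next two statements, drawing a sample from $\mu$ counts as one step, and so does evaluating one of the given functions to a prescribed accuracy. The proofs are in Appendix \ref{app:conv}.

\begin{thm}\label{thm:approx}
In the divisible setting, assume \ref{H1} and \ref{H2}, and let $L\ge1$. Suppose that $|c|$, $|f_i|$ and $|\I|$ are at most $L$, that $\I$ is $L$-Lipschitz, and that $|f_i(s)-f_i(s')|\le L|s-s'|^{1/2}$. Given $\varepsilon,\delta\in(0,1)$, one can compute $\nu\in\PP(Y)$ such that
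\[
\J(\nu)\le\min_{\PP(Y)}\J+\varepsilon
\]
with probability at least $1-\delta$. The number of steps is bounded by a polynomial in $N$, $L$, $1/\varepsilon$ and $\log(2/\delta)$ which does not depend on $d$ or $\mu$.
\end{thm}

Because the dependence on $N$ is polynomial, a continuum of strategies can be treated as well.

\begin{cor}\label{cor:cont}
Let $Y=[0,1]$, and let $f(s)=s\log s$, or $f(s)=s^p$ for a fixed $p>1$. Suppose that $c$ and $\phi$ are bounded by $L\ge1$ and $L$-Lipschitz in each strategy variable, and that $\phi$ is a Monge kernel on every finite subset of $Y$. Then a probability density $\rho$ which minimizes
\[
\W_c(\mu,\rho)+\int_0^1f(\rho(y))\,dy+\frac12\int_0^1\!\!\int_0^1\phi(y,y')\rho(y)\rho(y')\,dy\,dy'
\]
up to an error $\varepsilon$ can be computed, with probability at least $1-\delta$, in a number of steps polynomial in $L$, $1/\varepsilon$ and $\log(2/\delta)$.
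\end{cor}

\subsection{Examples}

The first example shows how far $\J$ can be from convex.

\begin{exm}\label{ex:many}
For $\phi(y,y')=|y-y'|$ we have
\[
\I(\nu)=\sum_i(y_{i+1}-y_i)\,z_i(\nu)\big(1-z_i(\nu)\big).
\]
This is already separable concave, so Step 2 alone solves Problem \ref{prob:finite}.

Now take $Y=\{1,\dots,2n\}$, $f_i=0$, and $n$ types of equal mass. Make all strategies other than $2k-1$ and $2k$ prohibitively expensive for type $k$. On the $2^n$ remaining assignments, $\I$ is a sum of functions of the individual choices, and we choose $c$ to cancel it. Every plan is a convex combination of assignments, and $\I$ is strictly concave. Hence $\J$ has exactly $2^n$ minimizers on $\PP(Y)$. After a small perturbation of $c$, there is still a local minimizer near each of them.
\end{exm}

\begin{exm}
Suppose that $n$ agents must be placed at \emph{distinct} sites among $N\ge n$ integer points of a line. Each agent has an arbitrary integer cost for each site. In addition, two agents at $y$ and $y'$ pay $\psi(y-y')$, where $\psi$ is even, convex and integer valued on $\mathbb Z$. Distinctness is enforced by taking $f_i(s)$ to be a large multiple of $\max\{ns-1,0\}$. By Theorem \ref{thm:exact}, this quadratic assignment problem with an arbitrary linear term is solvable in polynomial time.
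\end{exm}

We next show that the strategies must be one dimensional.

\begin{prop}\label{prop:plane}
For $Y\subset\mathbb Z^2$, $f_i=0$ and $\phi(y,y')=\|y-y'\|_1$, it is NP-hard to compute $\min\J$ with error at most $1/(3n^2)$. This holds for $\mu$ uniform on $n$ types, with $N$ and all the data bounded by a polynomial in $n$, whether the minimum is taken over $\PP_n(Y)$ or $\PP(Y)$.
\end{prop}

\begin{proof}
The interaction is a sum of two energies as in Example \ref{ex:many}, so it is concave. The minimum over $\PP(Y)$ is therefore attained by an assignment, and the two minima agree.

We reduce from the NP-hard problem of finding the size of a maximum cut in a graph \cite{GJS}. Let the graph have vertices $1,\dots,q$, none of them isolated, and edges numbered $1,\dots,E$. For the $j$th edge $\{a,b\}$, with $a<b$, create two agents $(j,a)$ and $(j,b)$, so that $n=2E$. Each agent has two admissible strategies, labeled by $s\in\{0,1\}$:
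\[
\big((E+1)(2a+s),\ 2j+s\big)\ \text{ for }(j,a),\qquad
\big((E+1)(2b+s),\ 2j+1-s\big)\ \text{ for }(j,b).
\]
Let $Y$ be the set of all these points. For an admissible assignment, $n^2\I$ is the sum of the distances over unordered pairs of agents.

Consider two agents with labels $s$ and $s'$. Their horizontal distance is affine in $(s,s')$ if they belong to different vertices, and equals $(E+1)|s-s'|$ otherwise. Their vertical distance is affine in $(s,s')$ if they belong to different edges, and equals $1-|s-s'|$ otherwise. Choose $c$ on admissible strategies to cancel the affine terms. On the other strategies, give $c$ a polynomially bounded value large enough to exclude them. Then
\[
n^2\J=(E+1)\,\#\{\text{pairs at the same vertex with }s\ne s'\}+\#\{\text{edges whose agents have }s=s'\}.
\]
The minimum of this expression is $E$ minus the size of a maximum cut.
\end{proof}

\begin{rem}
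The other two structural assumptions cannot simply be dropped from Problem \ref{prob:finite} either. With the admissible strategies of Example \ref{ex:many}, the numbers $nz_{2k-1}-(n-k)$ are free binary variables. A symmetric kernel with no sign condition on $K$ then gives an arbitrary quadratic function of them, and so encodes maximum cut. If instead $\I=0$, $f_i(0)=0$ and $f_i(s)=1$ for $s>0$, the problem encodes set cover.
\end{rem}

\section{Hedonic Pricing Problem}\label{sec:hedonic}

In a hedonic market \cite{CMN}, buyers $\mu_1$ and sellers $\mu_2$ must agree on a distribution $\nu$ of traded goods. We allow a network effect, under which a good is worth more when similar goods are common. The efficient distribution then minimizes
\begin{equation}\label{eq:H}
\HH(\nu):=\W_{c_1}(\mu_1,\nu)+\W_{c_2}(\mu_2,\nu)+\I(\nu),
\end{equation}
where $\I$ is attractive. The case $\I=0$ is the convex problem considered in \cite[Section 4]{AHOP}. The argument of Section \ref{sec:energy} does not apply to \eqref{eq:H}, because Theorem \ref{thm:uncross} may produce different spreads for the two populations. The following condition will ensure that one spread serves both.

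\begin{defn}\label{def:dc}
The cost $c$ is \emph{double-crossing} if there are no $x,x'\in X$ and $i<j<k<l$ for which the numbers $h_r=c(x,y_r)-c(x',y_r)$ satisfy
\begin{equation}\label{eq:triple}
\max\{h_i,h_k\}<\min\{h_j,h_l\}.
\end{equation}
\end{defn}

Exchanging $x$ and $x'$ shows that $\max\{h_j,h_l\}<\min\{h_i,h_k\}$ is then excluded too. In words, the indifference curves of two agents in the plane of goods and prices cross at most twice. We borrow the name from the related condition used for signaling games in \cite{CIS}.

\subsection{Problem Statement}

As in the examples of \cite{AHOP}, let the goods lie on a curve $\gamma:[0,1]\to\R^d$, and take $c(x,y)=|x-\gamma(y)|^2$ with $X=\R^d$. Then $c(x,y)-c(x',y)$ equals $2(x'-x)\cdot\gamma(y)$ up to a constant. We say that $\gamma$ \emph{crosses a hyperplane three times} if there are $\xi\in\R^d$ and $t_1<t_2<t_3<t_4$ with
\begin{equation}\label{eq:curve}
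\max\{\xi\cdot\gamma(t_1),\xi\cdot\gamma(t_3)\}<\min\{\xi\cdot\gamma(t_2),\xi\cdot\gamma(t_4)\}.
\end{equation}
The cost is double-crossing on every finite $Y\subset[0,1]$ exactly when this does not happen. That is the case for segments and for convex arcs in a plane, and hence for all the curves used in \cite{AHOP}. On the other hand, every curve which is not contained in a two dimensional plane has four affinely independent points, and so satisfies \eqref{eq:curve}.

\begin{prob}\label{prob:hed}
Fix an injective polynomial map $\gamma:[0,1]\to\R^d$ with rational coefficients and nowhere vanishing derivative. The input consists of a finite set $Y\subset[0,1]\cap\mathbb Q$, $n$ buyers and $n$ sellers in $\mathbb Q^d$, and a rational Monge kernel defining $\I$. With $c_1=c_2=|x-\gamma(y)|^2$, minimize $\HH$ on $\PP_n(Y)$.
\end{prob}

\subsection{Submodularity of the transport cost}

The next theorem applies to general costs. It has a combinatorial relative in Marcott's result that transversal matroids of non-crossing set systems are positroids \cite{Marcott}.

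\begin{thm}\label{thm:dc}
The function $\W_c(\mu,\cdot)$ is submodular on $(\PP(Y),\preceq)$ for every $\mu\in\PP(X)$ if and only if $c$ is double-crossing.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:triple} holds. Let $\mu=\frac12(\delta_x+\delta_{x'})$ and $\nu^{ab}=\frac12(\delta_{y_a}+\delta_{y_b})$. Then
\[
2\W_c(\mu,\nu^{ab})=c(x',y_a)+c(x',y_b)+\min\{h_a,h_b\}.
\]
The meet and join of $\nu^{il}$ and $\nu^{jk}$ are $\nu^{ik}$ and $\nu^{jl}$. Submodularity would give $\min\{h_i,h_k\}+\min\{h_j,h_l\}\le h_i+h_k$, contrary to \eqref{eq:triple}.

Conversely, let $c$ be double-crossing. We treat the $n$-agent setting, and pass to general $\mu$ in Appendix \ref{app:conv}. Write $W=\W_c(\mu,\cdot)$. It suffices to prove that
\begin{equation}\label{eq:local}
W(\rho)+W(\rho+e_i+e_j)\le W(\rho+e_i)+W(\rho+e_j)
\end{equation}
whenever $i<j$ and the four measures lie in $\PP_n(Y)$. Indeed, join $\nu\wedge\nu'$ to $\nu$ and to $\nu'$ by two chains with steps of the form $e_i$. These chains raise disjoint sets of tail masses. The joins of their elements therefore form a rectangular grid, and summing \eqref{eq:local} over its cells gives submodularity.

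Choose optimal assignments for $\rho+e_i$ and $\rho+e_j$. Represent each agent by an arc on the vertex set $\{1,\dots,N\}$, from its strategy in the first assignment to its strategy in the second. The right side of \eqref{eq:local} is $\frac1n$ times the total cost to the agents of both ends of their arcs. This total does not depend on how the arcs are oriented. By flow decomposition, the arcs split into directed cycles and two directed paths, which start at $i+1$ and $j$ and end, in some order, at $i$ and $j+1$.

We claim that the arcs on these two paths can be rearranged, without changing any vertex degree or increasing the total cost, into two undirected trails whose pairs of ends are
\begin{equation}\label{eq:ends}
\{i,i+1\}\text{ and }\{j,j+1\},\qquad\text{or}\qquad\{i,j+1\}\text{ and }\{i+1,j\}.
\end{equation}
There is nothing to prove unless one path $\Gamma$ runs from $i+1$ to $j+1$ and the other path $\Gamma'$ runs from $j$ to $i$. If these share a vertex, as they do when $j=i+1$, we exchange their parts after that vertex and obtain the first case of \eqref{eq:ends}.

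Otherwise, place $1,\dots,N$ in order on a circle and draw the arcs as chords. The ends of $\Gamma$ and $\Gamma'$ interlace, so the two paths meet in the disc. As they share no vertex, a chord $\{a,b\}$ of $\Gamma$ and a chord $\{a',b'\}$ of $\Gamma'$ have interlacing ends. Let $x$ and $x'$ be the corresponding agents, and let $h$ be as in Definition \ref{def:dc}. By double-crossing, there are $u\in\{a,b\}$ and $u'\in\{a',b'\}$ with $h_u\ge h_{u'}$. Give the end $u'$ to agent $x$ and the end $u$ to agent $x'$. The degrees are unchanged, and the total cost changes by $h_{u'}-h_u\le0$. Deleting the two old chords cuts each path in two, and each new chord joins a piece of $\Gamma$ to a piece of $\Gamma'$. The resulting trails are therefore as in \eqref{eq:ends}, which proves the claim.

In both cases of \eqref{eq:ends}, we can orient the trails so that they start at $i$ and $j$ and end at $i+1$ and $j+1$, in some order. Keep the orientation of the cycles. The tails and the heads of the arcs now define two assignments, whose distributions $\sigma$ and $\sigma'$ satisfy
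\[
\sigma+\sigma'=2\rho+e_i+e_j,\qquad\sigma'-\sigma=e_i+e_j.
\]
Hence $\sigma=\rho$ and $\sigma'=\rho+e_i+e_j$, and \eqref{eq:local} follows.
\end{proof}

\begin{cor}\label{cor:hed}
If $c_1$ and $c_2$ are double-crossing and $\I$ is attractive, then $\HH$ is submodular. For $n$ buyers and $n$ sellers, with integer data as in Problem \ref{prob:finite}, it can be minimized on $\PP_n(Y)$ in time polynomial in $n$, $N$ and $\log B$.
\end{cor}

\begin{proof}
Each term of \eqref{eq:H} is submodular. Evaluating $\HH$ requires two linear assignment problems and one evaluation of $\I$, so \ref{F1} applies.
\end{proof}

The same proof works for any number of populations of $n$ agents. Convex congestion terms may be added as well, since a convex function of $\nu_i=z_{i-1}-z_i$, where $z_0=1$ and $z_N=0$, is submodular.

\subsection{Complexity Results}

For the quadratic cost, a single triple crossing is enough to make the problem hard.

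\begin{thm}\label{thm:dich}
If $\gamma$ crosses no hyperplane three times, Problem \ref{prob:hed} is solvable in polynomial time. Otherwise it is NP-hard.
\end{thm}

\begin{proof}
The first statement follows from Corollary \ref{cor:hed} after clearing denominators. For the second, we reduce from maximum cut. Throughout, $C$ denotes a constant depending only on $\gamma$.

We may take $\xi$ in \eqref{eq:curve} to be rational. Put $p=\xi\cdot\gamma$, and choose a regular value of the polynomial $p$ strictly between the two sides of \eqref{eq:curve}. This value is attained with $p'>0$ in both $(t_1,t_2)$ and $(t_3,t_4)$. Hence there are disjoint compact intervals $A$ and $A'$, with $A$ to the left of $A'$, on which $p'>0$ and which $p$ maps onto the same interval $[\kappa_-,\kappa_+]$. We may take $\kappa_-<\kappa_+$ to be rational.

\emph{The goods.} Given a graph with vertices $1,\dots,q$, put $n=2q$, $\Delta=(\kappa_+-\kappa_-)/(q+1)$ and $\tau=\theta\Delta$. Here $\theta\le\frac12$ is a small positive rational number depending only on $\gamma$. For $1\le k\le q$ and $s\in\{0,1\}$, let
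\[
\kappa_{k,s}=\kappa_-+k\Delta+s\tau.
\]
Let $a_{k,s}\in A$ and $b_{k,s}\in A'$ be the points where $p=\kappa_{k,s}$, and let $Y$ consist of these $4q$ points. We replace them by rational numbers at the end of the proof.

\emph{The agents.} Place one buyer at each point $\kappa_{k,s}\xi$, and put $V=p^2-|\gamma|^2$. For this buyer, $c_1+V$ equals $(p(y)-\kappa_{k,s})^2$ up to a constant. So, with $V$ included, the buyer's cheapest goods are $a_{k,s}$ and $b_{k,s}$, and all others cost at least $\tau^2$ more.

For each $k$, place one seller at the midpoint of $\gamma(a_{k,0})$ and $\gamma(a_{k,1})$, and one at the midpoint of $\gamma(b_{k,0})$ and $\gamma(b_{k,1})$. The curve $\gamma$ is bi-Lipschitz, and so is $p$ on each of $A$ and $A'$. A seller's own two goods are thus at the same distance from it, at most $C\tau$, while all other goods are at distance at least $\Delta/C-C\tau$. For small $\theta$, the other goods cost at least $\tau^2$ more.

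Let $C_0$ be the sum of the least costs of all $2n$ agents, with $V$ included for the buyers, and put
\[
R(\nu)=n\Big(\W_{c_1}(\mu_1,\nu)+\W_{c_2}(\mu_2,\nu)+\int V\,d\nu\Big)-C_0.
\]
For $\nu\in\PP_n(Y)$, we have $R(\nu)=0$ if every agent can be given one of its cheapest goods, and $R(\nu)\ge\tau^2$ otherwise. In the first case, for each $k$ the sellers supply one of $a_{k,0},a_{k,1}$ and one of $b_{k,0},b_{k,1}$. The buyers take one good at level $\kappa_{k,0}$ and one at level $\kappa_{k,1}$. Therefore $R$ vanishes exactly at the measures
\[
\nu^s=\frac1n\sum_{k=1}^q\big(\delta_{a_{k,s_k}}+\delta_{b_{k,1-s_k}}\big),\qquad s\in\{0,1\}^q.
\]

\emph{The interaction.} Define
\[
\alpha_k(\nu)=n\,\nu\big((a_{k,0},1]\big)-(2q-k),\qquad\beta_k(\nu)=n\,\nu\big((b_{k,0},1]\big)-(q-k),
\]
and let $Q$ be the sum of $\alpha_k\beta_l+\alpha_l\beta_k$ over the edges $\{k,l\}$ of the graph. We have $\alpha_k(\nu^s)=s_k$ and $\beta_k(\nu^s)=1-s_k$. Thus $Q(\nu^s)$ is the size of the cut defined by $s$. Since $|\alpha_k|,|\beta_k|\le n$ and there are at most $n^2/8$ edges, $|Q|\le n^4/4$ everywhere. Set
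\[
\eta=\frac{\tau^2}{n^4},\qquad\I(\nu)=\int V\,d\nu-\frac\eta n\,Q(\nu).
\]
Up to affine terms, $\I$ is a non-negative combination of functions $-z_iz_j$. Such a function comes from the Monge kernel $-\mathbf 1_{y>y_i}\mathbf 1_{y'>y_j}-\mathbf 1_{y>y_j}\mathbf 1_{y'>y_i}$. Affine terms are covered by Example \ref{ex:monge}. So $\I$ has the form required in Problem \ref{prob:hed}.

Now $n\HH-C_0=R-\eta Q$. This is positive unless $\nu$ is one of the $\nu^s$, and hence
\[
n\min_{\PP_n(Y)}\HH-C_0=-\eta\cdot(\text{size of a maximum cut}).
\]

Finally, use bisection to replace each point of $Y$ by a rational number within distance $\zeta$, with $\zeta$ small enough to preserve the order of $Y$. Recompute the sellers, $V$ and $C_0$ from the new points, and keep $Q$ as the same function of the weights. Then $R$ changes by at most $Cn\zeta$. For some $\zeta$ which is inverse polynomial in $q$, this is less than $\eta/3$. The resulting instance is rational and is constructed in polynomial time, and its optimal value determines the size of a maximum cut.
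\end{proof}

For example, let the goods lie on the twisted cubic $(t,t^2,t^3)$. The problem with one population, congestion and attraction is then solvable in polynomial time, while the hedonic problem with attraction is NP-hard. On the parabola $(t,t^2)$ both are solvable in polynomial time, whether or not their solutions are nested.

\begin{thebibliography}{99}

\bibitem{AHOP}
O.~Abdul Halim, D.~Omarov, and B.~Pass.
\newblock Semi-discrete multi-to-one dimensional variational problems.
\newblock Preprint, arXiv:2508.09490, 2025.

\bibitem{AHP}
O.~Abdul Halim and B.~Pass.
\newblock Multi-to-one dimensional and semi-discrete screening.
\newblock Preprint, arXiv:2506.21740, 2025.

\bibitem{AMO}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\newblock {\em Network Flows: Theory, Algorithms, and Applications}.
\newblock Prentice Hall, 1993.

\bibitem{Bach}
F.~Bach.
\newblock Submodular functions: from discrete to continuous domains.
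\newblock {\em Math. Program.}, 175:419--459, 2019.

\bibitem{BC}
A.~Blanchet and G.~Carlier.
\newblock Optimal transport and Cournot--Nash equilibria.
\newblock {\em Math. Oper. Res.}, 41(1):125--145, 2016.

\bibitem{BCN}
A.~Blanchet, G.~Carlier, and L.~Nenna.
\newblock Computation of Cournot--Nash equilibria by entropic regularization.
\newblock {\em Vietnam J. Math.}, 46:15--31, 2018.

\bibitem{CIS}
C.-H. Chen, J.~Ishida, and W.~Suen.
\newblock Signaling under double-crossing preferences.
\newblock {\em Econometrica}, 90(3):1225--1260, 2022.

\bibitem{CMN}
P.-A. Chiappori, R.~J. McCann, and L.~Nesheim.
\newblock Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness.
\newblock {\em Econom. Theory}, 42(2):317--354, 2010.

\bibitem{CMP}
P.-A. Chiappori, R.~J. McCann, and B.~Pass.
\newblock Multi- to one-dimensional optimal transport.
\newblock {\em Comm. Pure Appl. Math.}, 70(12):2405--2444, 2017.

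\bibitem{Edmonds}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{Frank}
A.~Frank.
\newblock An algorithm for submodular functions on graphs.
\newblock {\em Ann. Discrete Math.}, 16:97--120, 1982.

\bibitem{GP}
D.~Gale and T.~Politof.
\newblock Substitutes and complements in network flow problems.
\newblock {\em Discrete Appl. Math.}, 3:175--186, 1981.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
\newblock Some simplified NP-complete graph problems.
\newblock {\em Theoret. Comput. Sci.}, 1:237--267, 1976.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{Ishikawa}
H.~Ishikawa.
\newblock Exact optimization for Markov random fields with convex priors.
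\newblock {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 25(10):1333--1336, 2003.

\bibitem{LS}
F.~L\'eger and M.~Sylvestre.
\newblock A comparison principle for variational problems: with application to optimal transport.
\newblock Preprint, arXiv:2506.18884, 2025.

\bibitem{Marcott}
C.~Marcott.
\newblock Basis shape loci and the positive Grassmannian.
\newblock Preprint, 2019.

\bibitem{Murota}
K.~Murota.
\newblock {\em Discrete Convex Analysis}.
\newblock SIAM, 2003.

\bibitem{NP}
L.~Nenna and B.~Pass.
\newblock Variational problems involving unequal dimensional optimal transport.
\newblock {\em J. Math. Pures Appl.}, 139:83--108, 2020.

\bibitem{NPnote}
L.~Nenna and B.~Pass.
\newblock A note on Cournot--Nash equilibria and optimal transport between unequal dimensions.
\newblock In {\em Optimal Transport Statistics for Economics and Related Topics}, pages 117--130. Springer, 2023.

\bibitem{San}
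F.~Santambrogio.
\newblock {\em Optimal Transport for Applied Mathematicians}.
\newblock Birkh\"auser, 2015.

\bibitem{Schrijver}
A.~Schrijver.
\newblock {\em Combinatorial Optimization: Polyhedra and Efficiency}.
\newblock Springer, 2003.

\bibitem{SS}
M.~Shaked and J.~G. Shanthikumar.
\newblock Parametric stochastic convexity and concavity of stochastic processes.
\newblock {\em Ann. Inst. Statist. Math.}, 42:509--531, 1990.

\bibitem{Shapley}
L.~S. Shapley.
\newblock Complements and substitutes in the optimal assignment problem.
\newblock {\em Naval Res. Logist. Quart.}, 9:45--48, 1962.

\bibitem{Topkis}
D.~M. Topkis.
\newblock Minimizing a submodular function on a lattice.
\newblock {\em Oper. Res.}, 26(2):305--321, 1978.

\end{thebibliography}

\appendix

\section{Algorithm Pseudocodes}\label{app:code}

\begin{algorithm}[H]
\caption{\textit{Separate} -- separation oracle for \eqref{eq:LP}}
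\begin{algorithmic}
\Require an instance of Problem \ref{prob:finite} and a rational point $(t,g)$
\If{some $g_i$ is not concave} \State \Return a violated concavity constraint \EndIf
\State $\nu\gets$ a minimizer of $\I-g$ on $\PP_n(Y)$ \Comment{submodular minimization}
\If{$g(\nu)>\I(\nu)$} \State \Return the constraint $g(\nu)\le\I(\nu)$ \EndIf
\State $\lambda\gets$ a minimizer on the right side of \eqref{eq:inner} \Comment{submodular minimization}
\State $\nu\gets$ a minimizer in \eqref{eq:Psi} \Comment{linear assignment}
\If{$t>\GG(\nu)+g(\nu)$} \State \Return the constraint $t\le\GG(\nu)+g(\nu)$ \EndIf
\State \Return ``feasible''
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textit{GlobalMin} -- solution of Problem \ref{prob:finite}}
\begin{algorithmic}
\Require $n$, $N$, $B$, $c$, $f_1,\dots,f_N$, $\I$
\State $M\gets(n+1)^{N-1}$ and $(c,f_i,\I)\gets(Mc,Mf_i,M\I+\ell)$
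\State $t\gets$ the value of \eqref{eq:LP} \Comment{ellipsoid method with \textit{Separate}}
\State write $t\bmod M=\sum_{i=1}^{N-1}r_i(n+1)^{i-1}$ with $0\le r_i\le n$
\State \Return the measure $\nu$ with $z_i(\nu)=r_i/n$
\end{algorithmic}
\end{algorithm}

\section{Convergence of the Finite Population Problems}\label{app:conv}

Here we pass from $n$ agents to a divisible population. We discretize $\nu$ by rounding and $\mu$ by sampling.

For $\nu\in\PP(Y)$, define $[\nu]_n\in\PP_n(Y)$ by $z_i([\nu]_n)=\lfloor nz_i(\nu)\rfloor/n$. This changes each weight by less than $1/n$, and it commutes with $\wedge$ and $\vee$.

\begin{lem}\label{lem:sample}
Let $|c|\le1$ and $0<\varepsilon\le1$, and let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. Then
\[
\sup_{\nu\in\PP(Y)}|\W_c(\mu_n,\nu)-\W_c(\mu,\nu)|\le\varepsilon
\]
with probability at least $1-2(9/\varepsilon)^Ne^{-n\varepsilon^2/72}$.
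\end{lem}

\begin{proof}
Put $u_v(x)=\min_i(c(x,y_i)-v_i)$. By \eqref{eq:OT}, it suffices to bound $|\int u_v\,d(\mu_n-\mu)|$ for all $v\in[-2,2]^N$. We have $|u_v|\le3$ and $|u_v-u_{v'}|\le\|v-v'\|_\infty$. The cube has an $\varepsilon/4$-net with at most $(9/\varepsilon)^N$ points. By Hoeffding's inequality, at each of these points the deviation exceeds $\varepsilon/2$ with probability at most $2e^{-n\varepsilon^2/72}$. A union bound completes the proof.
\end{proof}

In particular, for any $c$ and $\mu$ there are $n$-agent populations $\mu_n$ such that $\W_c(\mu_n,\cdot)\to\W_c(\mu,\cdot)$ uniformly. We use such a sequence in the next two proofs.

\begin{proof}[Proof of Theorem \ref{thm:dual} in the divisible setting]
Let $\GG_n$ be defined with $\mu_n$ in place of $\mu$. Let $g^n$ be the function constructed in the $n$-agent case, with each $g_i^n$ interpolated linearly. If $\I$ is $L$-Lipschitz, the construction in Lemma \ref{lem:greedy} shows that each $g^n_i$ is $2L$-Lipschitz. Along a subsequence, $g^n$ therefore converges uniformly to a continuous separable concave function $g$. For every $\nu\in\PP(Y)$,
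\[
g^n([\nu]_n)\le\I([\nu]_n),\qquad
\GG_n([\nu]_n)+g^n([\nu]_n)\ge\min_{\PP(Y)}(\GG_n+\I).
\]
In the limit, $g\le\I$ and $\GG+g\ge\min\J$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:dc}]
Apply the $n$-agent inequality to $\mu_n$, $[\nu]_n$ and $[\nu']_n$, and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Dividing $\J$ and $\varepsilon$ by $L$, we may assume that $L=1$. Then $|\J([\nu]_n)-\J(\nu)|\le4N/\sqrt n$. Choose $n$, polynomial in $N$, $1/\varepsilon$ and $\log(2/\delta)$, so that this is at most $\varepsilon/2$ and so that Lemma \ref{lem:sample} gives accuracy $\varepsilon/8$ with probability at least $1-\delta$. Draw $n$ samples.

We must now round the data while preserving \ref{H1} and \ref{H2}. Let $\eta$ be the reciprocal of an integer. Let $\hat c$, $\hat f_i$ and $\hat\I$ be fixed approximations of the data with error at most $\eta$ and values in $\eta\mathbb Z$. With $S(\nu)=n\sum_iz_i(\nu)$, put
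\[
\tilde f_i\big(\tfrac rn\big)=\hat f_i\big(\tfrac rn\big)+2\eta r^2,\qquad
\tilde\I(\nu)=\hat\I(\nu)-2\eta S(\nu)^2.
\]
Rounding lowers a second difference of $f_i$ by at most $4\eta$, and the added term raises it by $4\eta$. So $\tilde f_i$ is convex.

For a spread in $\PP_n(Y)$, let $a=S(\nu)-S(\nu^-)$ and $b=S(\nu')-S(\nu^-)$. These are non-negative integers. If $ab=0$, the pairs $\{\nu^-,\nu^+\}$ and $\{\nu,\nu'\}$ coincide. Otherwise
\[
\tilde\I(\nu^-)+\tilde\I(\nu^+)-\tilde\I(\nu)-\tilde\I(\nu')\le4\eta-4\eta ab\le0.
\]
So $\tilde\I$ is attractive.

Let $\tilde\J$ be the functional built from $\mu_n$, $\hat c$, $\tilde f_i$ and $\tilde\I$. The changes to the data alter the functional by at most $7\eta n^2N^2$, and we choose $\eta$ to make this at most $\varepsilon/8$. With probability at least $1-\delta$, we then have $|\tilde\J-\J|\le\varepsilon/4$ on $\PP_n(Y)$. Up to an additive constant, $(n/\eta)\tilde\J$ is an instance of Problem \ref{prob:finite} with polynomially bounded data. Theorem \ref{thm:exact} yields a minimizer $\nu$, and
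\[
\J(\nu)\le\min_{\PP_n(Y)}\J+\frac\varepsilon2\le\min_{\PP(Y)}\J+\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
Divide $[0,1]$ into $N=\lceil4L/\varepsilon\rceil$ equal intervals with midpoints $y_i$, and put $f_i(s)=f(Ns)/N$. The resulting discrete problem satisfies the assumptions of Theorem \ref{thm:approx}, with a constant which is polynomial in $N$ and $L$.

Moving the mass of each interval to its midpoint changes the sum of the transport and interaction terms by at most $L/N$. By Jensen's inequality it does not increase the congestion term, and it leaves that term unchanged when the density is constant on each interval. Hence the discrete minimum exceeds the continuous infimum by at most $L/N$. Conversely, spreading a discrete measure uniformly over the intervals increases its value by at most $L/N$. Applying this to an $\varepsilon/2$-minimizer of the discrete problem gives the required density.
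\end{proof}

\end{document}
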